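# SEQUENTIAL SEARCH SIMULATES COMMUNICATION FOR SUMS OF MANY I.I.D. GAUSSIAN VECTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $Y$ be the normalized sum of $k$ i.i.d. Gaussian vectors in $\mathbb R^n$, with any covariance having diagonal at most 1. Suppose $N$ arbitrary yes-or-no questions are asked adaptively, each about one summand. Put $\Lambda=\log(8nk/\delta)$ and assume $k\ge 36\Lambda^3/\varepsilon^2$. We show that the answers can be generated by observing $45\Lambda^4N/(\varepsilon^2k)$ coordinates of a copy of $Y$ which, with probability at least $1-\delta$, is uniformly within $\varepsilon$ of $Y$. Consequently, for every stationary Gaussian sequence whose covariance tends to zero, and $(\log n)^6\le k\le n$, the number of bits needed to locate the maximum is $k$ times the search cost studied by Hajek and Lacey, up to powers of $\log n$. A version for large fixed $k$ gives communication lower bounds for locating a large value.

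## 1. Introduction

Let $X=(X_1,\dots,X_n)$, $n\ge2$, be a Gaussian vector with mean $\mu$ and any covariance such that

$$\operatorname{Var}X_j\le 1,\qquad 1\le j\le n. \tag{1.1}$$

This normalization is in force throughout. A *search* of length $v$ observes at most $v$ coordinates of $X$, choosing each from the earlier observations and an independent random seed. Write $s(n,v)$ for the best probability with which such a search observes the largest coordinate.

Hajek [H] determined the asymptotics of $s(n,v)$ for the stationary sequence with covariance $r_j=a^j$. Lacey [L] treated polynomially decaying covariances by means of covering and packing numbers. In those cases dependence saves at most a power of $\log n$ over exhaustive search, which led Lacey to ask about locating a value that is merely large.

We ask whether the cost of search is due to the crudeness of point observations, or whether it measures information that any method has to collect. If arbitrary yes-or-no questions about $X$ are allowed, then $\lceil\log_2n\rceil$ of them locate the maximum. However, a Gaussian vector is a sum of many small independent contributions. We show that arbitrary questions about the separate contributions are essentially no better than point observations of the total. This holds for every covariance, and for every task that tolerates a small uniform error in the data.

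Let $X^1,\dots,X^k$ be independent copies of $X-\mu$, and set

$$Y=\mu+k^{-1/2}(X^1+\dots+X^k). \tag{1.2}$$

Then $Y$ has the law of $X$. An *inquiry* of length $N$ asks $N$ questions of the form "is $X^i\in A$?". The index $i$ and the Borel set $A\subset\mathbb R^n$ depend measurably on the earlier answers and on an independent seed. The seed and the answers form the *transcript*. Equivalently, $k$ agents each know one summand and write a total of $N$ bits on a common blackboard. No limit is placed on their computations or on the number of rounds.

We say that a search of $X$ *simulates* an inquiry with accuracy $(\varepsilon,\delta)$ if it ends by writing a transcript, and the two experiments can be coupled so that their transcripts coincide almost surely and

$$P\big(\max_j|X_j-Y_j|>\varepsilon\big)\le\delta .$$

Our main result is the following.

**(1.3) Theorem.** *Assume (1.1). Let $0<\varepsilon,\delta<1$ and $\Lambda=\log(8nk/\delta)$.*

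*(a) If $k\ge36\Lambda^3/\varepsilon^2$, every inquiry of length $N$ is simulated with accuracy $(\varepsilon,\delta)$ by a search of length*

$$\frac{45\Lambda^4}{\varepsilon^2}\cdot\frac Nk .$$

*(b) For any $k\ge1$ and $R\ge k+1$, every inquiry of length $N$ is simulated with accuracy $\big(18\Lambda/\sqrt{k\log R},\ \delta\big)$ by a search of length $6RN(\log_24N)^2$.*

Let $c(n,k,N)$ be the best probability with which an inquiry of length $N$ names the location of the maximum of $Y$. Below, $C$ is a numerical constant.

**(1.4) Corollary.** *Let $X_j$ be a stationary Gaussian sequence with $r_0=1$ and $r_j\to0$. As $n\to\infty$, uniformly in $N$ and in $(\log n)^6\le k\le n$,*

$$s\Big(n,\frac{N}{Ck\log n}\Big)-o(1)\ \le\ c(n,k,N)\ \le\ s\Big(n,\,1+\frac{CN(\log n)^6}{k}\Big)+o(1).$$

Thus the search cost is, up to powers of $\log n$, the number of bits per agent needed to locate the maximum. Neither monotonicity nor a rate of decay is assumed.

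The corollary also bounds memory. Suppose an algorithm makes $p$ passes over the summands and carries at most $m$ bits from one summand to the next. It is an inquiry of length $pkm$. Under the hypotheses of (1.4), it therefore does asymptotically no better than $1+Cpm(\log n)^6$ point observations.

Part (b) is suited to large values, where an error equal to a small multiple of $\sqrt{\log n}$ is harmless and $k$ can stay bounded. In section 4 we use it for summable covariances and large fixed $k$, and show that the exponent in Lacey's conjecture on large values cannot be appreciably lowered even by inquiries. We also extend the hardness threshold of the continuous random energy model [ABM] from searches to inquiries with large fixed $k$.

Some lower bound on $k$ is needed in (a). For independent standard coordinates, one agent can announce the location of its own maximum with $\lceil\log_2n\rceil$ bits, and $Y$ there is about $(2k^{-1}\log n)^{1/2}$. A search of polylogarithmic length finds only values of order $(\log\log n)^{1/2}$. So a statement like (a) fails for $k=o(\log n/\log\log n)$. We do not claim that our powers of $\log n$ are sharp, and (1.4) is too coarse to detect the logarithmic savings in [H] and [L].

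Comparing function values with more general information is a classical problem for approximation by linear functionals; see [NW]. The closest results we know for nonlinear information are of three kinds.

- The lifting theorems of [RM] and [GPW] turn protocols into decision trees. Their inputs are Boolean, and each coordinate is encoded by its own copy of a gadget.
- The theorems of [LNW] and [HLY] turn algorithms for sums into linear sketches. They produce general linear forms, and need a number of summands at least of the order of the dimension.
- Lower bounds for particular distributed problems with independent coordinates, such as finding a biased coordinate, are proved in [S] and [BGMNW].

The first two kinds concern worst-case inputs and are not implied by (1.3). The features of (1.3) are that it allows any Gaussian dependence, needs only polylogarithmically many summands, produces point observations, and recovers the full factor $k$.

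Section 2 contains the easy half of (1.4), and section 3 proves (1.3). We regard each summand as the endpoint of a Brownian motion. An answer creates a drift in that motion, and we subtract the drift. This coupling is due to Föllmer [F]; see also [Le] and [Y]. Supplementing a Gaussian protocol by linear measurements appears in [GSTW]. We choose the observations by multiplicative weights [LW], updated over dyadic intervals of time, and by the barrier method of [BSS]. Two steps seem to be new. We reveal the *corrected* motions, so that observations create no further error. We then control the error by a product supermartingale whose compensator is exactly the multiplicative weight.

## 2. Sufficiency

Write

$$X_j=\mu_j+\langle a_j,g\rangle,\qquad X^i_j=\langle a_j,G_i\rangle,$$

where the $a_j$ span $\mathbb R^d$, $|a_j|\le1$, and $g,G_i$ are standard Gaussian vectors. For a subspace $S$, let $x^\perp$ be the component of $x$ orthogonal to $S$. Suppose $S$ is spanned by the $a_j$ at the sites already observed. A new observation of $X_j$ is redundant if $a_j\in S$. Otherwise it is equivalent to learning $\langle e,g\rangle$, where $e=a_j^\perp/|a_j^\perp|$.

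**(2.1) Theorem.** *Assume (1.1), and let $k,v\le n$. For every search of length $v$, some inquiry of length at most $Ckv\log n$ produces a run of that search on a vector $\tilde X$ with the law of $X$, and*

$$P\big(\max_j|\tilde X_j-Y_j|>n^{-2}\big)\le n^2e^{-n^2/2}.$$

We use the following criterion here and in section 3. Consider a *record* built in a bounded number of moves, together with a subspace $S$, initially $\{0\}$. Each move adds an entry to the record, and is of one of two kinds.

1. It leaves $S$ unchanged.
2. It adjoins to $S$ a unit vector $e\perp S$ determined by the old record. The new entry determines $\langle e,g\rangle$, and this variable is $N(0,1)$ given the old record.

**(2.2) Lemma.** *Let $g$ be a random vector with such a record. Suppose that, given the final record, $g^\perp$ is standard Gaussian in $S^\perp$. Then this holds at every stage, so $g$ is standard Gaussian. Moreover, each entry is conditionally independent of $g$, given the old record and, for a move of the second kind, $\langle e,g\rangle$.*

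**Proof.** Argue backwards. If the first assertion holds after a move, the law of $g$ given the new record depends only on the old record and, in the second case, on $\langle e,g\rangle$. This is the conditional independence. Averaging over the new entry gives the first assertion before the move. ∎

Thus someone who is told only the numbers $\langle e,g\rangle$ can generate the whole record, with its correct joint law with $g$, by drawing each entry from its conditional law.

**Proof of (2.1).** Partition the line into two half-lines and $2n^4$ intervals of length $n^{-3}$ covering $[-n,n]$. Put $G=k^{-1/2}\sum_iG_i$.

When the search calls for a new direction $e$, ask which cell contains $\langle e,G_i\rangle$, for each $i$. This takes at most $Ck\log n$ questions. Using a fresh part of the seed, draw $\tilde\xi$ from the law of $\langle e,G\rangle$ given these cells. Record the cells and $\tilde\xi$, and pass $\tilde\xi$ to the search.

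At every stage the $G_i^\perp$ are independent standard Gaussian vectors given the record. Hence each $\tilde\xi$ is conditionally $N(0,1)$. Let $\tilde g$ have the coordinates $\tilde\xi$ in the directions $e$, and agree with $G$ in the remaining directions. By (2.2), we have produced a run of the search on $\tilde X_j=\mu_j+\langle a_j,\tilde g\rangle$.

A half-line is reported with probability at most $kve^{-n^2/2}$. Otherwise $|\tilde g-G|\le\sqrt{kv}\,n^{-3}\le n^{-2}$. ∎

To pass from uniform approximation to the exact location of the maximum, we need a bound on the gap between the two largest values.

**(2.3) Lemma.** *If $|a_i-a_j|\ge\rho>0$ for $i\ne j$, then the two largest coordinates of $X$ are within $x$ of each other with probability at most $9x\rho^{-2}\sqrt{\log n}$.*

**Proof.** Let $F(g)=\max_jX_j$ and $\theta=x/\rho$, and let $g'$ be an independent copy of $g$. As $g+\theta g'$ has the law of $(1+\theta^2)^{1/2}g$,

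$$EF(g+\theta g')-EF(g)\le\tfrac12\theta^2\sqrt{2\log n}.$$

Let $J$ and $J'$ be the sites of the largest and second largest values. Always $F(g+\theta g')\ge F(g)+\theta\langle a_J,g'\rangle$. On the event in question we may add $(\theta\langle a_{J'}-a_J,g'\rangle-x)_+$ to the right side. Given $g$, this term has mean at least $xE(\zeta-1)_+>0.08x$, with $\zeta$ standard normal. Comparing the two estimates proves the lemma. ∎

In the setting of (1.4), $r_j=1$ for some $j\ge1$ would force $r_{mj}=1$ for all $m$. So $\sup_{j\ge1}r_j<1$, and (2.3) applies with $\rho$ independent of $n$. Apply (2.1) and name the site of the largest observation. This gives the left inequality of (1.4).

## 3. Necessity

Both parts of (1.3) come from one inequality.

**(3.1) Theorem.** *Assume (1.1), and let $k,N\ge1$ and $\lambda>0$. Every inquiry of length $N$ can be coupled with a search of length*

$$\tfrac{16}3\lambda^2N(\log_24N)^2$$

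*which writes the same transcript, so that the following holds. There are independent standard Gaussian vectors $g_1,\dots,g_k$ with $g=k^{-1/2}\sum_ig_i$, and the differences $\Delta_{ij}=\langle a_j,G_i-g_i\rangle$ satisfy*

$$E\prod_{i=1}^k\big(1+u\lambda\Delta_{ij}+\lambda^2\Delta_{ij}^2\big)\le2n,\qquad 1\le j\le n,\quad|u|\le1. \tag{3.2}$$

Note that $Y_j-X_j=k^{-1/2}\sum_i\Delta_{ij}$.

The proof needs two lemmas. The first is a known fact on enlargement of filtrations [Y], which we prove in the form required. All filtrations are given the usual augmentation.

**(3.3) Lemma.** *Let $W$ be a standard Brownian motion for $(\mathcal F_s)_{0\le s\le1}$, in an $\mathcal F_0$-measurable subspace $V\subset\mathbb R^d$. Let $b\in\{0,1\}$ be $\mathcal F_1$-measurable. There is a $V$-valued process $\beta$, progressive for $\mathcal F_s\vee\sigma(b)$, such that $W(s)-\int_0^s\beta(r)\,dr$ is a standard Brownian motion in $V$ for that filtration. Furthermore,*

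$$E[\beta(s)\mid\mathcal F_s]=0\ \text{ for a.e. }s,\qquad E\Big[\int_0^1|\beta|^2ds\Bigm|\mathcal F_0\Big]\le2\log2 .$$

**Proof.** For $c=0,1$ let $M^c_s=P(b=c\mid\mathcal F_s)$. By the Kunita–Watanabe decomposition, the predictable covariation of $M^c$ and $W$ is $\int\varphi^c\,ds$, where $\varphi^c$ is predictable and $V$-valued and $\varphi^0=-\varphi^1$. These processes vanish almost everywhere after $M^1$ is absorbed at 0 or 1.

Put $\beta^c(s)=\varphi^c(s)/M^c_{s-}$, with the value 0 when the denominator vanishes, and let $\beta=\beta^b$. Girsanov's theorem ([JS], III.3.11) and Lévy's characterization show that $W-\int\beta^c$ is Brownian under $P(\cdot\mid b=c)$. This is the first assertion.

For the energy, let $\theta=\beta^c1\{|\beta^c|\le m\}$. The variable $\exp(\int\langle\theta,dW\rangle-\frac12\int|\theta|^2)$ has mean 1 given $\mathcal F_0$. Hence its mean given $\mathcal F_0$ and $b=c$ is at most $1/M_0^c$. Since $\langle\theta,\beta^c\rangle=|\theta|^2$, Jensen's inequality gives

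$$\tfrac12E\Big[\int|\theta|^2\Bigm|\mathcal F_0,\ b=c\Big]\le\log(1/M^c_0).$$

Let $m\to\infty$ and average over $c$. The entropy of a bit is at most $\log2$, so the energy bound follows.

Finally, $M^c_s=M^c_{s-}$ for almost every $s$, and then $E[\beta(s)\mid\mathcal F_s]=\varphi^0(s)+\varphi^1(s)=0$. ∎

The second lemma tells us where to observe. It concerns a deterministic game of $N$ steps. Before each step we may select some sites. At step $t$ an opponent, who knows our selections, presents a positive semidefinite matrix $\Gamma_t$. It must satisfy $\operatorname{tr}\Gamma_t\le2$, and $\Gamma_ta_j=0$ for every site $j$ selected so far.

**(3.4) Lemma.** *For every $\eta>0$ there is a measurable rule which selects at most $4\eta N(\log_24N)^2$ sites and guarantees*

$$\sum_{j=1}^n\ \prod_{t=1}^N\big(1+\eta\langle a_j,\Gamma_ta_j\rangle\big)\le2n.$$

We prove this at the end of the section.

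**Proof of (3.1).** Let $B_1,\dots,B_k$ be independent standard Brownian motions in $\mathbb R^d$, and run the inquiry on $G_i=B_i(1)$. We build a record, whose first entry is the seed of the inquiry, and a subspace $S$. Let $\mathcal R$ be the $\sigma$-field of the current record, and put

$$\mathcal F^i_s=\mathcal R\vee\sigma(B_i(r):r\le s).$$

We also keep drifts $\alpha_i$, initially zero, and corrected motions

$$W_i(s)=B_i(s)-\int_0^s\alpha_i(r)\,dr .$$

The following properties will hold at each stage.

(i) The $B_i$ are conditionally independent given $\mathcal R$.

(ii) The process $\alpha_i$ is square integrable and progressive for $\mathcal F^i$. In particular, it is a function of the record and $B_i$.

(iii) The component of the path $W_i$ in $S$ is $\mathcal R$-measurable, and $W_i^\perp$ is a standard Brownian motion in $S^\perp$ for $\mathcal F^i$.

They hold initially. There are two kinds of move.

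*A question.* Suppose the inquiry next addresses summand $i$, and the answer is $b$. Apply (3.3) to $W_i^\perp$ and $b$. With $\mathcal R$ still denoting the record before the answer, set

$$\Gamma=E\Big[\int_0^1\beta(s)\beta(s)^{T}ds\Bigm|\mathcal R\Big]. \tag{3.5}$$

Add $b$ to the record and replace $\alpha_i$ by $\alpha_i+\beta$.

The new entry is a function of the old record and $B_i$. So (i) persists, and the conditional laws of the other motions do not change. Properties (ii) and (iii) persist by (3.3), since $\beta\perp S$. The matrix $\Gamma$ vanishes on $S$ and has trace less than 2.

*An observation at site $j$.* If $a_j\in S$, do nothing. Otherwise let $e=a_j^\perp/|a_j^\perp|$. Add the $k$ entire paths $\langle e,W_i(\cdot)\rangle$ to the record, and adjoin $e$ to $S$. The drifts are unchanged.

Each of these paths is a function of the old record and one $B_i$, so (i) persists. The increments of $W_i^\perp$ after time $s$ are Brownian given $\mathcal F^i_s$, and their components along $e$ and orthogonal to $e$ are conditionally independent. So (iii) persists. Given the old record, the $k$ paths are independent standard Brownian motions. They are never altered later, since all later drifts are orthogonal to $e$.

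We ask the $N$ questions in order. Before each one we make the observations prescribed by (3.4), with $\eta=4\lambda^2/3$, the opponent's matrices being those in (3.5). The number of observations is then as stated. At the end define

$$g_i=W_i(1),\qquad g=k^{-1/2}\sum_ig_i,\qquad X_j=\mu_j+\langle a_j,g\rangle .$$

By (i) and (iii), the $g_i^\perp$ are independent and standard given the final record. Apply (2.2) to $(g_1,\dots,g_k)\in\mathbb R^{dk}$, treating an observation as $k$ successive moves. This shows that the $g_i$ are independent standard Gaussian vectors.

Now apply (2.2) to $g$. It shows that the record, and hence the transcript, can be generated from independent randomness and the numbers $\langle e,g\rangle$. These numbers are computed from the values $X_j$ at the selected sites. So the record is the output of a search of $X$.

It remains to prove (3.2). Fix $j$ and $u$, and let $f(y)=1+uy+y^2$. This function is convex and at least $3/4$. At each stage put

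$$Z_i=E\Big[\int_0^1f\big(\lambda\langle a_j,\alpha_i(s)\rangle\big)\,ds\Bigm|\mathcal R\Big].$$

Initially every $Z_i$ is 1. Let primes denote values after a move.

At an observation, (i) and (ii) show that $Z_i'$ depends only on the old record and the $i$th new path. So the $Z_i'$ are conditionally independent with means $Z_i$, and

$$E\Big[\prod_iZ_i'\Bigm|\mathcal R\Big]=\prod_iZ_i .$$

At a question to summand $i$, only $Z_i$ changes. As $\alpha_i(s)$ is $\mathcal F_s^i$-measurable and $E[\beta(s)\mid\mathcal F_s^i]=0$, the terms linear in $\beta$ have mean zero. Therefore

$$E[Z_i'\mid\mathcal R]=Z_i+\lambda^2\langle a_j,\Gamma a_j\rangle\le Z_i\big(1+\eta\langle a_j,\Gamma a_j\rangle\big).$$

Let $w_j$ be the product of the factors $1+\eta\langle a_j,\Gamma a_j\rangle$ over the questions asked so far. Each factor is known before the corresponding answer. Hence $w_j^{-1}\prod_iZ_i$ is a supermartingale starting at 1. By (3.4), $w_j\le2n$ always. So at the end $E\prod_iZ_i\le2n$.

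For the final drifts, $\Delta_{ij}=\int_0^1\langle a_j,\alpha_i(s)\rangle ds$. Conditional independence and Jensen's inequality give

$$E\Big[\prod_if(\lambda\Delta_{ij})\Bigm|\mathcal R\Big]=\prod_iE\big[f(\lambda\Delta_{ij})\mid\mathcal R\big]\le\prod_iZ_i .$$

This proves (3.2). ∎

**Proof of (1.3).** For a fixed nonempty $I\subset\{1,\dots,k\}$, the sum $\sum_{i\in I}\Delta_{ij}$ is the difference of two centered Gaussian variables of variance at most $|I|$. Hence

$$P\Big(\Big|\sum_{i\in I}\Delta_{ij}\Big|>x\Big)\le2\exp\big(-x^2/(8|I|)\big). \tag{3.6}$$

(a) If $N>nk$, the allowed length exceeds $n$. We may then observe all of $X$ and draw the summands from their law given $Y=X$. So assume $N\le nk$, which gives $\log_24N\le\Lambda/\log2$.

Apply (3.1) with $\lambda=2\Lambda/(\varepsilon\sqrt k)$. The length is at most $45\Lambda^4N/(\varepsilon^2k)$, and the hypothesis on $k$ gives $\lambda\le1/(3\sqrt\Lambda)$. By (3.6), all $|\lambda\Delta_{ij}|$ are at most 1 outside an event of probability $2nke^{-\Lambda}=\delta/4$.

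For $|y|\le1$ we have $e^y\le1+y+y^2$. Use (3.2) with $u=\pm1$, Markov's inequality, and a union bound over $j$. This gives

$$P\Big(\max_j\Big|\sum_i\Delta_{ij}\Big|>\varepsilon\sqrt k\Big)\le\frac\delta4+4n^2e^{-2\Lambda}\le\delta .$$

(b) Apply (3.1) with $\lambda=\sqrt R$, and write $y_{ij}=\lambda\Delta_{ij}$. By (3.2), outside an event of probability $6n^2e^{-2\Lambda}\le\delta/2$,

$$\sum_i\log(1+uy_{ij}+y_{ij}^2)\le2\Lambda\qquad\text{for all }j\text{ and }u=-1,0,1. \tag{3.7}$$

Let $m=4\Lambda/\log R$. There are at most $(k+1)^m\le e^{4\Lambda}$ sets $I$ with $|I|\le m$. By (3.6), outside a further event of probability $2ne^{-\Lambda}\le\delta/4$,

$$\Big|\sum_{i\in I}\Delta_{ij}\Big|\le\sqrt{40m\Lambda}\le\frac{13\Lambda}{\sqrt{\log R}}\qquad\text{for all }j\text{ and }|I|\le m. \tag{3.8}$$

Fix $j$ and divide the indices $i$ into three groups.

- Consider those with $|y_{ij}|\le1$. The other terms of (3.7) are nonnegative, so the cases $u=\pm1$ bound the absolute value of their total contribution to $\sum_i\Delta_{ij}$ by $2\Lambda R^{-1/2}$.
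- By the case $u=0$, at most $3\Lambda$ indices have $1<|y_{ij}|\le R^{1/4}$. They contribute at most $3\Lambda R^{-1/4}$.
- Again by the case $u=0$, at most $m$ indices have $|y_{ij}|>R^{1/4}$. Inequality (3.8) applies to them.

Since $\log R\le\sqrt R$, we obtain $|\sum_i\Delta_{ij}|\le18\Lambda/\sqrt{\log R}$. Divide by $\sqrt k$. ∎

**Proof of (1.4).** Only the right inequality remains. Take $\varepsilon=1/\log n$ and $\delta=1/n$. For large $n$ we have $\Lambda\le4\log n$, and (1.3a) applies. Simulate the inquiry and then observe the site it names. By (2.3) with $x=2\varepsilon$, the maxima of $X$ and $Y$ are at the same site with probability $1-o(1)$. ∎

**Proof of (3.4).** We first prove a static statement. Bounds of this type are known in column subset selection; see [BDM] and [CXX].

**(3.9)** *Let $w_j\ge0$ have sum $T$, and let $m\ge0$ be an integer. There is a set of at most $m$ sites such that, for every $z$ orthogonal to their vectors $a_j$,*

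$$\sum_jw_j\langle a_j,z\rangle^2\le\frac{T}{m+1}|z|^2 .$$

We may assume $T>0$. Choose sites one at a time. Let $x_j$ be the component of $a_j$ orthogonal to the vectors already chosen, and let $Q=\sum_jw_jx_jx_j^T$. Denote the reciprocals of the nonzero eigenvalues of $Q$ by $\tau_l$, and put

$$\Phi_Q(x)=-\frac d{dx}\log\det(I-xQ)=\sum_l\frac1{\tau_l-x}.$$

Call $Q$ *good at $x$* if $x<\min_l\tau_l$ and $\Phi_Q(x)\le T$. This implies $\min_l\tau_l\ge y$, where $y=x+1/T$. Initially $Q$ is good at 0, since $\operatorname{tr}Q\le T$. So (3.9) follows once we show that, if $Q$ is good at $x$, one more choice makes it good at $y$.

If $Q$ has rank at most one, one choice makes it zero. Otherwise $\min_l\tau_l>y$. Put $p_l=(\tau_l-x)^{-1}$ and $q_l=(\tau_l-y)^{-1}$, so that $p_lq_l=T(q_l-p_l)$. Let $D=\Phi_Q(y)-\Phi_Q(x)$. By the Cauchy–Schwarz inequality,

$$T^2D^2=\Big(\sum_lp_lq_l\Big)^2\le\sum_lp_l\sum_lp_lq_l^2\le T^2\big(\Phi_Q'(y)-TD\big).$$

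Hence

$$\Phi_Q'(y)\ge D(D+T)\ge D\,\Phi_Q(y). \tag{3.10}$$

Choosing a site with $x_j\neq0$ replaces $Q$ by its compression $Q_j$ to the orthogonal complement of $x_j$. This does not increase the norm. With $h_j(y)=\langle x_j,(I-yQ)^{-1}x_j\rangle$, Cramer's rule gives

$$\det(I-yQ_j)=\det(I-yQ)\,\frac{h_j(y)}{|x_j|^2},\qquad\text{so}\qquad\Phi_{Q_j}(y)=\Phi_Q(y)-\frac{h_j'(y)}{h_j(y)} .$$

Now $\sum_jw_jh_j=\Phi_Q$. By (3.10), some $j$ has $h_j'(y)/h_j(y)\ge D$. For this site $\Phi_{Q_j}(y)\le\Phi_Q(x)\le T$. This proves (3.9).

We turn to the game. Put $\ell=\log_24N$ and $c=4\eta\ell$. Let $w_j(t)$ be the product in (3.4) up to step $t$, with $w_j(0)=1$, and let $T(t)=\sum_jw_j(t)$. A *dyadic interval* is a set of integers $I=(p2^h,(p+1)2^h]\subset[1,N]$. Write $w_j^I$ and $T^I$ for the increments of $w_j$ and $T$ over $I$. The rule is as follows.

1. Before the first step, apply (3.9) with all weights equal to 1 and $m=\lfloor cN\rfloor$.
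2. At the end of each dyadic interval $I$, apply (3.9) with weights $w_j^I$ and $m=\lfloor c|I|\rfloor$.

In each case select the first admissible set in some fixed order, so that the rule is measurable. There are at most $\ell-1$ dyadic lengths. Hence at most $cN\ell=4\eta N\ell^2$ sites are selected.

The binary expansion of $t-1$ partitions $[1,t-1]$ into a family $\mathcal D_t$ of dyadic intervals, and

$$w_j(t-1)=1+\sum_{I\in\mathcal D_t}w_j^I.$$

The range of $\Gamma_t$ is orthogonal to all vectors selected so far, and its trace is at most 2. Applying (3.9) to its eigenvectors gives

$$T(t)-T(t-1)=\eta\sum_jw_j(t-1)\langle a_j,\Gamma_ta_j\rangle\le2\eta\Big(\frac n{cN}+\sum_{I\in\mathcal D_t}\frac{T^I}{c|I|}\Big).$$

A given interval $I$ belongs to $\mathcal D_t$ for at most $|I|$ values of $t$. The increments $T^I$ over intervals of one length sum to at most $T(N)$. Summing over $t$,

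$$T(N)-n\le\frac{2\eta}c\big(n+(\ell-1)T(N)\big)\le\tfrac12T(N).$$

Thus $T(N)\le2n$. ∎

## 4. Large values

Lacey [L] conjectured that somewhat fewer than $n^q$ observations suffice to reach the fraction $\sqrt q$ of the maximum. Under a hypothesis weaker than that of his necessity theorem, we show that this exponent is also a lower bound for inquiries, in the limit of many summands.

**(4.1) Corollary.** *Let $X_j$ be a centered stationary Gaussian sequence with $r_0=1$ and $\sum_j|r_j|<\infty$, and let $0<q'<q\le1$. There is $k_0=k_0(q,q')$ with the following property. For each fixed $k\ge k_0$, the best probability that an inquiry of length $n^{q'}$ names a site with $Y_j\ge\sqrt{2q\log n}$ tends to zero.*

**Proof.** Put $\gamma=(q-q')/3$, and use (1.3b) with $R=n^\gamma$ and $\delta=1/\log n$. For large $n$ the error is at most $36\sqrt{\log n/(\gamma k)}$. The search, including an observation at the named site, has length $v\le n^{q-\gamma}$. Taking $k_0$ large, it suffices to show that such a search observes a value above $\sqrt{(2q-\gamma)\log n}$ with probability $o(1)$.

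The covariance matrix has norm at most $K=1+2\sum_{j\ge1}|r_j|$. Let $V_j$ be the squared length of the projection of $a_j$ on the span of the observed vectors. Then $\sum_jV_j\le Kv$. Fix $0<\theta<1$. At most $Kv/\theta$ sites ever have $V_j>\theta$, and these include all observed sites.

Whether the next observation will take $V_j$ above $\theta$ is known before its value is read. Stop the conditional mean of $X_j$ just before that observation. The stopped process is a martingale with conditionally Gaussian increments of total variance at most $\theta$. It therefore exceeds $2\sqrt{\theta\log n}$ with probability at most $n^{-2}$.

At the stopping time, $X_j$ minus its conditional mean is conditionally centered Gaussian, with variance at most 1. Summing over $j$, for $y>0$,

$$P\big(\text{some observed value exceeds }y+2\sqrt{\theta\log n}\big)\le n^{-1}+K\theta^{-1}v\,e^{-y^2/2}.$$

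Take $y^2=(2q-3\gamma/2)\log n$ and $\theta$ small. ∎

Our last application concerns strong dependence. The continuous random energy model is the centered Gaussian process on the binary tree of depth $D$ with

$$EX_uX_w=D\,A(|u\wedge w|/D).$$

Here $|u\wedge w|$ is the depth of the last common ancestor, and $A(t)=\int_0^ta$, where $a\ge0$ is Riemann integrable and $A(1)=1$. Put $x_*=\sqrt{2\log2}\int_0^1\sqrt a$.

Addario-Berry and Maillard [ABM] prove the following. For each $x>x_*$ there is $\gamma>0$ such that, for large $D$, the number of observations any search needs to find a leaf of value at least $xD$ stochastically dominates a geometric variable with parameter $e^{-\gamma D}$.

**(4.2) Corollary.** *In this model, for each $x>x_*$ there are $k_0$ and $\gamma'>0$ with the following property. For each fixed $k\ge k_0$, the best probability that an inquiry of length $e^{\gamma'D}$ names a leaf with $Y_u\ge xD$ tends to zero as $D\to\infty$.*

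**Proof.** Choose $x'\in(x_*,x)$, let $\gamma$ be the constant of [ABM] for $x'$, and put $\gamma'=\gamma/3$. Apply (1.3b) to $X/\sqrt D$, with $R=e^{\gamma'D}$ and $\delta=1/D$.

For large $D$ we have $\Lambda\le D$, so the error on the original scale is at most $18D/\sqrt{\gamma'k}$. This is less than $(x-x')D$ when $k_0$ is large. The search, including an observation at the named leaf, has length $e^{(2\gamma/3+o(1))D}$. By the theorem of [ABM], it finds a leaf of value at least $x'D$ with probability $o(1)$. ∎
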